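# The exact asymptotic error of log-sum-exp networks on convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore, Gaubert and Possieri proved that log-sum-exp networks are universal approximators of convex functions. We determine the leading constant in the best uniform error $E_K(f)$ attainable with $K$ neurons, when all weights and the temperature are free. For every Lipschitz convex function on a convex body in $\mathbb R^n$, with no further smoothness assumption,

$$\liminf_{K\to\infty}K^{2/n}E_K(f)=\gamma_n(\underline\sigma(f))\Big(\int\sqrt{\det D^2f}\Big)^{2/n}.$$

Here $\underline\sigma(f)$ is a threshold for the ratio of error to temperature, and $\gamma_n$ is a universal function defined by an extremal problem for sums of Gaussians.

We compute the threshold for three classes of nonsmooth functions, on which the lower limit is a limit. This gives the best constant valid for all Lipschitz convex functions in each dimension. For $n\ge2$ it is determined by the sphere covering density. For $n=1$ it is $0.03143\ldots$, expressed by elliptic integrals, against $1/16$ for max-affine functions. The results carry over to posynomial models.

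## I. Introduction

### A. Motivation and context

A log-sum-exp network with $K$ hidden neurons and temperature $T>0$ computes

$$g(x)=T\log\sum_{k=1}^K\exp\big((\langle\alpha_k,x\rangle+\beta_k)/T\big).\tag{1}$$

These functions, with $K$ arbitrary, form the class $\mathrm{LSE}_T$. They are smooth and convex, which makes them useful as surrogate models in optimization. The main theorem of Calafiore, Gaubert and Possieri [1, Theorem 2] states that every continuous convex function on a compact convex set is a uniform limit of such functions. It gives no estimate of $K$.

As $T\to0$, the function (1) tends to a maximum of $K$ affine functions. Upper bounds for max-affine approximation therefore apply to these networks. For Lipschitz targets, the order $K^{-2/n}$ goes back to Dudley [2] and Bronshtein and Ivanov [3]; see [4] for functions. Recent work on convex networks transfers max-affine rates in Sobolev norms as well [5].

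The leading constant of polyhedral approximation is known under smoothness assumptions. Schneider [6] and Gruber [7] found it for positively curved bodies, and Böröczky [8] for general $C^2$ bodies. The closest result to ours is the version of Gruber's formula for strongly convex $C^2$ functions given by Gaubert, McEneaney and Qu [9, Theorem 3.2].

These results concern zero temperature. A positive temperature reproduces curvature well, as is familiar from the Bergman approximation of smooth toric potentials [10], but it also rounds off corners. All neurons share one temperature, so a single corner limits the efficiency of the whole network. We quantify this competition exactly.

### B. Contributions

Let $e_T(f)$ be the uniform distance from $f$ to $\mathrm{LSE}_T$, with no limit on the width. Put

$$\underline\sigma(f)=\liminf_{T\to0}\frac{e_T(f)}T,\qquad \overline\sigma(f)=\limsup_{T\to0}\frac{e_T(f)}T,\qquad A(f)=\int\sqrt{\det D^2f},$$

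where $D^2f$ is the almost everywhere defined Hessian. Our main result, Theorem 1, is the formula in the abstract, together with a corresponding bound on the upper limit in terms of $\overline\sigma(f)$. The theorem also removes the smoothness and strong convexity assumptions from the max-affine formula of [9].

The table gives the resulting limit of $K^{2/n}\cdot\text{error}/A(f)^{2/n}$ when $A(f)>0$. Here $\kappa_n$ is the volume of the unit ball and $\vartheta_n$ is the sphere covering density. The precise hypotheses are in Corollaries 1 and 2.

| Target | Log-sum-exp | Max-affine |
|---|---|---|
| $n=1$, with a corner | $0.03143\ldots$ | $0.0625$ |
| $n\ge2$, with a subdifferential that is not a polytope | $\frac14(\vartheta_n/\kappa_n)^{2/n}$ | the same |
| Maximum of smooth strongly convex functions, $N$ of which meet | tends to $\frac{\log N}{4\pi}$ as $n\to\infty$ | $\sim\frac{n}{8\pi e}$ |

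The first two rows give the optimal constants valid for all Lipschitz convex targets. The third shows that temperature can reduce the error by a factor proportional to the dimension, even for nonsmooth targets.

Several ideas come from elsewhere:

- The reduction to local quadratic models follows [6]–[9].
- Lemma 4 is a functional form of the method of Macbeath regions and polar volumes in [11], [12].
- The ripple of a lattice sum of Gaussians is studied in [13], and the averaging argument for the upper bound in (4) is the one used for the flatness factor in [14].
- Proposition 2 is a Chebyshev alternation argument, and Proposition 5(b) adapts Ugaheri's maximum principle from potential theory.

### C. Organization of the paper

Section II introduces $\gamma_n$ and the tools for cutting and pruning networks. Section III proves the main theorem and its corollaries. Section IV draws consequences for the choice of width and temperature, and Section V concludes.

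## II. Notation and technical preliminaries

We write $|\cdot|$ for the Euclidean norm and for volume, and $|u|_H^2=u^\top Hu$. The number $\vartheta_n$ is the infimum of the upper densities of coverings of $\mathbb R^n$ by equal balls. Periodic coverings give the same infimum. Moreover $\vartheta_1=1$, $\vartheta_2=2\pi/\sqrt{27}$ and $\vartheta_n^{1/n}\to1$; see [15].

Throughout, $\mathcal K\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\|\cdot\|$ is the uniform norm on $\mathcal K$. The function $f$ is convex and Lipschitz on $\mathcal K$, and we extend it to a Lipschitz convex function on $\mathbb R^n$.

By Alexandrov's theorem, $f$ has a second-order Taylor expansion at almost every point. Its Hessian satisfies $\int_{\mathcal K}\det D^2f\le|\partial f(\mathcal K)|$; see [16]. Hence $A(f)=\int_{\mathcal K}\sqrt{\det D^2f}$ is finite.

Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $n$ and on their subscripts.

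### A. The log-sum-exp class

Let $E_K(f)$ be the infimum of $\|f-g\|$ over all functions (1) with at most $K$ terms and any $T>0$. Let $E_K^0(f)$ be the same infimum over maxima of at most $K$ affine functions.

We use two elementary facts [1, Lemmas 1 and 2]. First, $\mathrm{LSE}_T\subset\mathrm{LSE}_{T/m}$ for every positive integer $m$. Second, (1) differs from $\max_k(\langle\alpha_k,x\rangle+\beta_k)$ by at most $T\log K$. In particular $E_K\le E_K^0$.

An *exponential sum at temperature* $\tau$ is a function $G(y)=\sum_kc_ke^{\langle\alpha_k,y\rangle/\tau}$ with $c_k>0$. We allow countable sums that converge everywhere.

Let $q$ be a quadratic polynomial with positive definite Hessian $H$. The *centre* of the $k$th term, relative to $q$, is the point $z_k$ with $\nabla q(z_k)=\alpha_k$. Completing the square gives

$$G(y)e^{-q(y)/\tau}=\sum_kc_k'\,e^{-|y-z_k|_H^2/(2\tau)},\qquad c_k'>0.\tag{2}$$

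Conversely, multiplying such a sum of Gaussians by $e^{q/\tau}$ gives an exponential sum. For $\Lambda\ge1$, we call $q$ *$\Lambda$-regular* if the eigenvalues of $H$ lie in $[1/\Lambda,\Lambda]$.

**Lemma 1.** *Let $q$ be $\Lambda$-regular, let $\tau\le\Lambda$, and suppose that $|\tau\log G-q|\le\Lambda$ on the closed unit ball about $y$. Let $\pi_k$ be the $k$th term of $G(y)$ divided by $G(y)$. Then $\sum_k\pi_k|z_k-y|\le C_\Lambda$.*

*Proof.* Put $g=\tau\log G$ and $p=\nabla q(y)$. For each signed coordinate vector $u$,

$$\sum_k\pi_ke^{\langle\alpha_k-p,u\rangle/\tau}=e^{(g(y+u)-g(y)-\langle p,u\rangle)/\tau}\le e^{3\Lambda/\tau}.$$

Summing over $u$ and applying Jensen's inequality gives $\sum_k\pi_k|\alpha_k-p|_\infty\le3\Lambda+\Lambda\log(2n)$. The claim follows because $\alpha_k-p=H(z_k-y)$. ∎

### B. Periodic sums of Gaussians

A *pattern* is a function

$$U(x)=\sum_{k=1}^m c_k\sum_{v\in\Gamma}e^{-|x-a_k-v|^2/2},\qquad c_k>0,$$

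where $\Gamma$ is a full-rank lattice. Its *density* is $d(U)=m/\det\Gamma$, and its *ripple* is $r(U)=\frac12\log(\max U/\min U)$.

**Definition 1.** For $0\le\sigma<\infty$, set

$$\gamma_n(\sigma)=\inf_U\ \max\{\sigma,r(U)\}\,d(U)^{2/n},\qquad\text{and put}\quad \gamma_n(\infty)=\tfrac14(\vartheta_n/\kappa_n)^{2/n}.\tag{3}$$

**Proposition 1.** *The function $\gamma_n$ is nondecreasing and continuous on $[0,\infty]$, and $\gamma_n(0)=0$. For $n\ge2$ and $0<\sigma<\infty$,*

$$\frac{\sigma}{2\pi}e^{-4\sigma/n}\le\gamma_n(\sigma)\le\frac{\sigma}{2\pi}(\coth\sigma)^{2/n}.\tag{4}$$

*Proof.* On $(0,\infty)$, the function $\gamma_n(\sigma)$ is nondecreasing and $\gamma_n(\sigma)/\sigma$ is nonincreasing. This gives continuity there.

For a pattern with $m=1$ and $a_1=0$, Poisson summation shows that $U$ is proportional to

$$1+\sum_{w\in\Gamma^*\setminus\{0\}}e^{-2\pi^2|w|^2}\cos(2\pi\langle w,x\rangle),\tag{5}$$

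where $\Gamma^*$ is the dual lattice. For $\Gamma=a\mathbb Z^n$ we get $r(U)d(U)^{2/n}\to0$ as $a\to0$. Hence $\gamma_n(0+)=\gamma_n(0)=0$.

*The limit at infinity.* Take a periodic covering by unit balls, with $D$ centres per unit volume. Dilate the centres by $R\ge1$ and give them unit weights. The resulting pattern has minimum at least $e^{-R^2/2}$, maximum bounded independently of $R$, and density $DR^{-n}$. Letting $R\to\infty$ gives $\gamma_n(\sigma)\le D^{2/n}/4$. Thus $\gamma_n(\sigma)\le\gamma_n(\infty)$.

Conversely, let $\sigma\ge1$ and $\eta>0$. Take a pattern with $\max U=1$, so that all its weights are at most $1$, and put $s=\max\{\sigma,r(U)\}$. The function

$$V(y)=U(\sqrt s\,y)=\sum_kc_ke^{-s|y-z_k|^2/2}$$

takes values in $[e^{-2s},1]$, and its centres have density $D=s^{n/2}d(U)$. By Lemma 1, with $\tau=1/s$ and $\Lambda=2$, the centres within a distance $C$ of $y$ contribute at least half of $V(y)$.

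If no centre is within $2+\eta$ of $y$, there must therefore be at least $\frac12e^{2\eta s}$ centres within distance $C$ of $y$. By double counting, a maximal $1$-separated set of such points $y$ has upper density at most $Ce^{-2\eta s}D$. Adding this set to the centres gives a covering by balls of radius $2+\eta$. Hence

$$\vartheta_n\le\kappa_n(2+\eta)^n(1+Ce^{-2\eta\sigma})\,s^{n/2}d(U).$$

Take the infimum over $U$, then let $\sigma\to\infty$ and $\eta\to0$. This proves continuity at infinity.

*The bounds (4).* With $U$ and $s$ as above, now for any $\sigma>0$, put $\lambda=\sigma/s\le1$. Subadditivity of $t\mapsto t^\lambda$ gives

$$e^{-2\sigma}\le U(x)^\lambda\le\sum_{k,v}e^{-\lambda|x-a_k-v|^2/2}.$$

Averaging over a period yields $e^{-2\sigma}\le d(U)(2\pi/\lambda)^{n/2}$, which is the lower bound.

For the upper bound, put $d=(2\pi)^{-n/2}\coth\sigma$. Siegel's theorem [17] states that the mean of $\sum_{w\ne0}\phi(w)$ over lattices of determinant $d$ is $d^{-1}\int\phi$. So some lattice $\Gamma^*$ of determinant $d$ satisfies $\sum_{w\ne0}e^{-2\pi^2|w|^2}\le\tanh\sigma$. By (5), its dual gives a pattern of density $d$ and ripple at most $\sigma$. ∎

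Let $J(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$ be the complete elliptic integral of the first kind.

**Proposition 2.** *The function $\gamma_1$ is strictly increasing, and for $0<\sigma<\infty$,*

$$\gamma_1(\sigma)=\frac{\sigma}{2\pi}\,\frac{J(e^{-4\sigma})}{J(\sqrt{1-e^{-8\sigma}})}.$$

*Proof.* Let $U_a(x)=\sum_{k\in\mathbb Z}e^{-(x-ka)^2/2}$ and $w=e^{-2\pi^2/a^2}$. By (5) and Jacobi's triple product, $U_a$ is proportional to

$$\prod_{m\ge1}\big(1+2w^{2m-1}\cos(2\pi x/a)+w^{4m-2}\big).$$

Its maxima and minima therefore alternate on $\frac a2\mathbb Z$, and its ripple is

$$r_a=\sum_{m\ge1}\log\frac{1+w^{2m-1}}{1-w^{2m-1}}=\sum_{j\ge1\text{ odd}}\frac1{j\sinh(2\pi^2j/a^2)}.$$

Thus $r_a$ increases continuously from $0$ to $\infty$. Since $t/\sinh t$ is decreasing, $r_a/a^2$ is strictly increasing.

We claim that every pattern of density $d$ satisfies $r(U)\ge r_{1/d}$. Otherwise, choose $a<1/d$ with $r(U)<r_a$, and scale $U$ so that

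$$\min U_a<\min U\le\max U<\max U_a.$$

Keep only the terms of $U_a-U$ centred in $[-R-R_0,R+R_0]$. For a large $R_0$ independent of $R$, the truncated difference still alternates in sign on $\frac a2\mathbb Z\cap[-R,R]$. It therefore has at least $4R/a-O(1)$ zeros.

After multiplication by $e^{x^2/2}$, this difference is a real combination of exponentials with at most $2Rd+O(1)$ negative coefficients. By Descartes' rule for exponential sums, the number of its zeros is at most the number of sign changes in its coefficients, hence at most $4Rd+O(1)$. Letting $R\to\infty$ contradicts $a<1/d$.

Consequently $\gamma_1(\sigma)=\inf_a\max\{\sigma,r_a\}/a^2$. The infimum is attained where $r_a=\sigma$, and it is strictly increasing in $\sigma$. Finally, $e^{-4r_a}=\theta_4(w)^2/\theta_3(w)^2$ is the complementary modulus belonging to the nome $w$. Jacobi's formula for the nome [18] gives

$$\frac{2\pi^2}{a^2}=\pi\,\frac{J(e^{-4\sigma})}{J(\sqrt{1-e^{-8\sigma}})},$$

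and the result follows. ∎

### C. Localization

Let $Q$ be an axis-parallel closed cube of side $L\ge100$, and let $3Q$ be the concentric cube of side $3L$. For $j=1,2,3$, let $Q^{(j)}$ consist of the points of $Q$ at distance at least $j\sqrt L$ from $\partial Q$.

Let $\chi$ be the product of one-variable trapezoidal functions that has support $Q^{(1)}$ and equals $1$ on $Q^{(2)}$. It is $\sqrt{n/L}$-Lipschitz. Its translates by $L'\mathbb Z^n$, where $L'=L-3\sqrt L$, sum to $1$.

Given $q$, we write $G^\chi$ for the sum obtained by multiplying the $k$th term of $G$ by $\chi(z_k)$. The symbol $\omega$ denotes a quantity that depends only on $n,\Lambda,L$ and tends to $0$ as $L\to\infty$.

**Lemma 2.** *Let $q$ be $\Lambda$-regular, let $\tau\le\Lambda$, and let $F$ be convex on $\mathbb R^n$. Suppose that $F$ and $\tau\log G$ are both within $\Lambda$ of $q$ on $3Q$. If $L\ge C_\Lambda$, then:*

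*(a) $|G^\chi-\chi G|\le\omega G$ on $Q$;*

*(b) $G^\chi(y)\le\omega\,e^{-\operatorname{dist}(y,Q)}e^{F(y)/\tau}$ for $y\notin Q$;*

*(c) for $\alpha\in\nabla q(Q^{(1)})$, the function $F-\langle\alpha,\cdot\rangle$ attains its minimum, and does so only in the interior of $Q$.*

*Proof.* Part (a) follows from Lemma 1 and the Lipschitz bound on $\chi$.

Let $z\in Q^{(1)}$ and $|\alpha-\nabla q(z)|\le\Lambda$. The convex function $y\mapsto F(y)-F(z)-\langle\alpha,y-z\rangle$ vanishes at $z$. On the sphere $|y-z|=\sqrt L$ it is at least $L/(2\Lambda)-\Lambda\sqrt L-2\Lambda\ge2\Lambda\sqrt L$. By convexity,

$$F(y)-F(z)-\langle\alpha,y-z\rangle\ge2\Lambda|y-z|\qquad\text{whenever }|y-z|\ge\sqrt L.$$

This proves (c). It also shows that, at $y\notin Q$, the terms whose centres lie within distance $1$ of $z$ sum to at most

$$G(z)\,e^{(F(y)-F(z)-2\Lambda|y-z|)/\tau}\le e^{F(y)/\tau}e^{-|y-z|}.$$

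Here we used $G(z)\le e^{(F(z)+2\Lambda)/\tau}$ and $\tau\le\Lambda$. Now $|y-z|\ge\sqrt L+\operatorname{dist}(y,Q)$, and $CL^n$ unit balls centred in $Q^{(1)}$ cover $Q^{(1)}$. Summing over them gives (b). ∎

By (c), if the lemma applies with the same $F$ to cubes $Q_i$ with disjoint interiors and to quadratics $q_i$, then the slope sets $\nabla q_i(Q_i^{(1)})$ are disjoint. Each term of $G$ is thus assigned to at most one cube.

**Lemma 3.** *Let $q$ be $\Lambda$-regular and $L\ge C_\Lambda$. If an exponential sum $G$ at temperature $1$ has no centre in $Q^{(2)}$, then*

$$\max_{Q^{(3)}}Ge^{-q}\le\omega\max_{\partial Q^{(2)}}Ge^{-q}.$$

*Proof.* Choose a $1$-net $W$ of $\partial Q^{(2)}$ with at most $CL^n$ points. Let $y\in Q^{(3)}$, and let $z$ be a centre. The segment $[y,z]$ meets $\partial Q^{(2)}$ at distance at least $\sqrt L$ from $y$. If $w\in W$ is within $1$ of the meeting point, then

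$$|y-z|_H\ge|w-z|_H+t,\qquad t=\sqrt{L/\Lambda}-\sqrt\Lambda>0.$$

So each Gaussian in (2), evaluated at $y$, is at most $e^{-t^2/2}$ times the sum of its values on $W$. Summing over the terms proves the lemma. ∎

### D. Flat cells and pruning

A *cell* is a set $x+O$, where $O=\operatorname{conv}\{\pm u_1,\dots,\pm u_n\}$ for some basis $u_1,\dots,u_n$. Its *$\eta$-core* is $x+\eta O$, where $0<\eta<1$. The cell is *flat* for a convex function $\Phi$ if

$$\Phi(x+u)+\Phi(x-u)-2\Phi(x)\le1\qquad(u\in O).$$

In that case $0\le\Phi-\ell\le1$ on the cell, for every affine function $\ell$ supporting $\Phi$ at $x$. A cell that is flat for a sum of convex functions is flat for each summand.

The next lemma shows that a set of small volume needs few flat cells, however irregular the function is on it.

**Lemma 4.** *Let $\Phi:\mathbb R^n\to\mathbb R$ be such that $\Phi-\frac12|\cdot|^2$ is convex. Let $R$ be a bounded set, and suppose that $\Phi$ is $b$-Lipschitz on its $2$-neighbourhood $R^+$. Then $R$ is covered by the $\eta$-cores of at most*

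$$C_\eta\sqrt{|R^+|\,(b+1)^n}$$

*cells that are flat for $\Phi$ and centred in $R$.*

*Proof.* For $x\in R$, consider the approximate subdifferential

$$D_x=\{p:\ \Phi(x+u)\ge\Phi(x)+\langle p,u\rangle-1\text{ for all }u\}.$$

It is closed and convex, and it lies in the ball of radius $b+1$. It has nonempty interior by strong convexity. Its support function is $\inf_{t>0}(\Phi(x+tu)-\Phi(x)+1)/t$; see [19, §23].

John's theorem gives a point $p_x$ and a centred ellipsoid $\mathcal E_x$ with $p_x+\mathcal E_x\subset D_x\subset p_x+n\mathcal E_x$. Put

$$\|u\|_x=\max_{p\in\mathcal E_x}\langle p,u\rangle,\qquad\psi_x(u)=\Phi(x+u)-\Phi(x)-\langle p_x,u\rangle,\qquad c=\frac1{2n(n+1)}.$$

We claim that

$$\psi_x(u)\ge\|u\|_x-1\ \text{ for all }u,\qquad\psi_x(u)\le\tfrac12\ \text{ if }\|u\|_x\le c.\tag{6}$$

The first inequality is immediate. For the second, take $p_0\in\partial\Phi(x)$. The point $p_1=p_x-(p_0-p_x)/n$ lies in $D_x$, and $p_x=(p_0+np_1)/(n+1)$. Hence $\psi_x\ge-n/(n+1)$.

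If $\|u\|_x=1$, the support function formula gives a $t>0$ with $\psi_x(tu)+1\le2nt$. The preceding bound forces $t\ge c$. Convexity then gives $\psi_x(t'u)\le2nt'\le\frac12$ for $0\le t'\le c$, which proves (6).

Now set

$$B_x=\{y:\|y-x\|_x\le c/2\},\qquad P_x=p_x+\tfrac12\mathcal E_x.$$

The product $|B_x||P_x|$ is a positive constant depending only on $n$. Also $B_x\subset R^+$, because $|u|^2\le\psi_x(u)+\psi_x(-u)$.

Call $x,y\in R$ *related* if $B_x$ meets $B_y$ or $P_x$ meets $P_y$. We show that related points satisfy

$$\|\cdot\|_x\le(6/c)\|\cdot\|_y,\qquad\|x-y\|_x\le6.\tag{7}$$

By symmetry, the same then holds with $x$ and $y$ exchanged.

Suppose first that $z\in B_x\cap B_y$, and let $\|u\|_y\le c/2$. By (6) at $y$, the second difference $\Phi(z+u)+\Phi(z-u)-2\Phi(z)$ is at most $3$. By (6) at $x$, it is at least $2\|u\|_x-3$. Thus $\|u\|_x\le3$, and (7) follows.

Suppose next that $p\in P_x\cap P_y$, and put $\Psi=\Phi-\langle p,\cdot\rangle$. By (6), the difference $\Psi(x+u)-\Psi(x)$ is always at least $\|u\|_x/2-1$, and it is at most $1$ when $\|u\|_x\le c$. The same holds at $y$. For $\|u\|_y\le c$ we obtain

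$$\Psi(y\pm u)\le\Psi(y)+1\le\Psi(x)+2.$$

Hence $\|y\pm u-x\|_x\le6$, which again gives (7).

Fix $v>0$. Among the points with $|B_x|\ge v$, select a maximal family with disjoint sets $B_x$. Among the remaining points, select a maximal family with disjoint sets $P_x$. The number of selected points is at most $|R^+|/v+Cv(b+1)^n$. A suitable choice of $v$ makes this at most $C\sqrt{|R^+|(b+1)^n}$. Every point of $R$ is related to a selected one.

For each selected $x$, take a maximal $\eta c^2/(6\sqrt n)$-separated subset, in the norm $\|\cdot\|_x$, of the points related to $x$. By (7) it has at most $C_\eta$ elements. At each of its points $y$, place the cell given by a $\|\cdot\|_y$-orthogonal basis of vectors of norm $c$. This cell is flat by (6). Its $\eta$-core contains the $\|\cdot\|_y$-ball of radius $\eta c/\sqrt n$ about $y$. By (7), these cores cover $R$. ∎

**Lemma 5.** *Let $F$ be convex, and let $G$ be a finite exponential sum at temperature $1$. Suppose that $G\le Be^F$ on $m$ cells that are flat for $F$. By deleting and reweighting terms, one can obtain an exponential sum $G'$ with at most $(2n+1)m$ terms such that $|G'-G|\le6B\eta\,e^F$ on the $\eta$-cores.*

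*Proof.* By Carathéodory's theorem for cones, there is such a sum $G'$ that agrees with $G$ at the centres and vertices of all the cells.

Fix a cell $x+O$, and let $\ell$ support $F$ at $x$. The functions $Ge^{-\ell}$ and $G'e^{-\ell}$ are convex and nonnegative. They are at most $3B$ at the vertices, and hence on the whole cell.

A convex function with values in $[0,3B]$ on $x+O$ differs from its value at $x$ by at most $3B\eta$ on $x+\eta O$. The two functions agree at $x$, and $\ell\le F$. This gives the bound. ∎

### E. Quadratic models

For $h>0$, put $F_h(y)=f(\sqrt h\,y)/h$ and $\mathcal K_h=\mathcal K/\sqrt h$. The same rescaling takes $\mathrm{LSE}_T$ to $\mathrm{LSE}_{T/h}$ and preserves the number of terms.

**Lemma 6.** *Let $\delta>0$, and let $\Lambda$ be large enough in terms of $f$ and $\delta$. For every $L\ge100$, every $\xi>0$ and all sufficiently small $h$, there are cubes $Q_i$ of the grid of side $L$ and convex quadratics $q_i$, with Hessians $H_i$, such that:*

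*(a) $3Q_i\subset\mathcal K_h$, and $|F_h-q_i|\le\xi$ on $3Q_i$;*

*(b) either $q_i$ is $\Lambda$-regular, or $H_i$ is singular with eigenvalues at most $\Lambda$;*

*(c) $h^{n/2}\sum_iL^n\ge|\mathcal K|-\delta$ and $\big|h^{n/2}\sum_iL^n\sqrt{\det H_i}-A(f)\big|\le\delta$.*

We call the cubes *regular* or *singular* according to (b).

*Proof.* By the theorems of Alexandrov, Egorov and Lusin, there is a compact set $S\subset\operatorname{int}\mathcal K$ with the following properties. On $S$, the Hessian is continuous and satisfies the alternative in (b), and the Taylor remainder is uniformly $o(|u|^2)$. The integrals of $1$ and of $\sqrt{\det D^2f}$ over $\mathcal K\setminus S$ are both less than $\delta$.

Take the grid cubes that meet $S/\sqrt h$, and let $q_i$ be the Taylor polynomial of $F_h$ at a point of the intersection. This gives (a) and (b) for small $h$. Since $S$ is compact, $h^{n/2}\sum_iL^n\to|S|$. By uniform continuity, the second sum in (c) tends to $\int_S\sqrt{\det D^2f}$. ∎

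## III. Optimal approximation via $\mathrm{LSE}_T$ and $\mathrm{GPOS}_T$ functions

### A. Approximation of convex functions via $\mathrm{LSE}_T$

For the lower bound, we cut a piece out of a given network and repeat it periodically.

**Proposition 3.** *Let $0<\sigma<\infty$ and $\varepsilon_j\to0$. Suppose that $g_j\in\mathrm{LSE}_{T_j}$ has at most $K_j$ terms, that $\|g_j-f\|\le\varepsilon_j$, and that $T_j\le\varepsilon_j/\sigma$. Then*

$$\liminf_j K_j\varepsilon_j^{n/2}\ge\gamma_n(\sigma)^{n/2}A(f).$$

*Proof.* Apply Lemma 6 with $h=\varepsilon_j$, $\xi\le1$, $\Lambda\ge\max\{2,1/\sigma\}$ and $L$ large. After rescaling, $g_j$ becomes $\tau\log G$ with $\tau=T_j/\varepsilon_j\le1/\sigma$. Moreover $|\tau\log G-q_i|\le1+\xi$ on $3Q_i$.

For a regular cube $Q_i$ with cutoff $\chi_i$, let $k_i$ be the number of nonzero terms of $G^{\chi_i}$, where centres are taken relative to $q_i$. Lemma 2(c), applied with $F=F_h$, gives $\sum_ik_i\le K_j$.

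Fix such a cube, and put

$$V=G^{\chi_i}e^{-q_i/\tau},\qquad W(y)=\sum_{v\in L'\mathbb Z^n}V(y-v).$$

For a given $y$, at most $2^n$ of the points $y-v$ lie in $Q_i$. For these points, Lemma 2(a) gives $V(y-v)=w_vu_v$, where

$$w_v\ge0,\qquad|w_v-\chi_i(y-v)|\le\omega,\qquad|\log u_v|\le(1+\xi)/\tau.$$

The translates of $\chi_i$ sum to $1$, so $|\sum_vw_v-1|\le2^n\omega$. The remaining points contribute at most $C\omega$ to $W(y)$, by Lemma 2(b) with $F=q_i$. Therefore

$$(1-C\omega)e^{-(1+\xi)/\tau}\le W\le(1+C\omega)e^{(1+\xi)/\tau}.$$

By (2), $W$ is a pattern $U$ in the variable $H_i^{1/2}y/\sqrt\tau$. It satisfies

$$d(U)=\frac{k_i\tau^{n/2}}{L'^n\sqrt{\det H_i}},\qquad\max\{\sigma,r(U)\}\le\frac{1+\xi+C\Lambda\omega}{\tau}.$$

Definition 1 now gives a lower bound on $k_i$. Summing over the regular cubes and using Lemma 6(c), we find

$$K_j\varepsilon_j^{n/2}\ge\Big(\frac{\gamma_n(\sigma)}{1+\xi+C\Lambda\omega}\Big)^{n/2}\Big(\frac{L'}L\Big)^n(A(f)-\delta)$$

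for all large $j$. Take the lower limit in $j$. Then let $\xi\to0$, $L\to\infty$ and $\delta\to0$, in that order. ∎

For the upper bound, we start from a network of arbitrary width. We replace it by a pattern on the regular cubes and prune what remains.

**Proposition 4.** *Let $\zeta>0$.*

*(a) Let $U$ be a pattern, and let $r(U)\le s_0<s$. For every sufficiently small $T$ with $e_T(f)\le s_0T$, there is a $g\in\mathrm{LSE}_T$ with $\|g-f\|\le sT$ and at most $(d(U)A(f)+\zeta)T^{-n/2}$ terms.*

*(b) For every sufficiently small $h$, there is a max-affine function within $(1+\zeta)h$ of $f$ that has at most $(\gamma_n(\infty)^{n/2}A(f)+\zeta)h^{-n/2}$ terms.*

*Proof.* In (a), put $h=T$. Constants in this proof may also depend on $f$, $\mathcal K$ and $s$. We choose, in this order, a small $\eta<1/8$, a small $\delta$, a large $\Lambda$, a large $L$, a small $\xi\le\eta$ and a small $h$.

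Write $F=F_h$, and take the cubes of Lemma 6. After a translation, $\mathcal K$ contains a ball of some radius $\rho$ about $0$.

*Step 1: covering the remainder by flat cells.* Let $R=\mathcal K_h\setminus\bigcup_iQ_i^{(3)}$, where the union is over all the cubes. By Lemma 6(c), $|R^+|\le2\delta h^{-n/2}$ when $L$ is large and $h$ is small. The function

$$\Phi(y)=F(y)+\tfrac12|y|^2+\frac{\operatorname{dist}(y,\mathcal K_h)}{\eta\rho\sqrt h}$$

is $C_\eta h^{-1/2}$-Lipschitz on $R^+$. Lemma 4 covers $R$ by the $\eta$-cores of at most $C_\eta\sqrt\delta\,h^{-n/2}$ cells. These cells are flat for $F$. They are also flat for the last summand of $\Phi$, so they lie within $\eta\rho\sqrt h$ of $\mathcal K_h$, and hence in $(1+\eta h)\mathcal K_h$.

For a singular cube, take an orthonormal basis $v_1,\dots,v_n$ with $H_iv_1=0$. Let $O$ be generated by $Lv_1$ and by $v_j/\sqrt{2\Lambda}$ for $j\ge2$. If $x\in Q_i$, the cell $x+O$ lies in $3Q_i$. It is flat for $F$, since the second differences are at most $\frac12+4\xi\le1$.

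Choose a maximal family of points $x\in Q_i$ for which the sets $x+\frac\eta2O$ are disjoint. By volume, it has at most $C_{\eta,\Lambda}L^{n-1}$ members. The corresponding $\eta$-cores cover $Q_i$.

We have obtained

$$m\le\big(C_\eta\sqrt\delta+C_{\eta,\Lambda}/L\big)h^{-n/2}\tag{8}$$

cells, all flat for $F$ and contained in $(1+\eta h)\mathcal K_h$. Their $\eta$-cores cover all of $\mathcal K_h$ outside the sets $Q_i^{(3)}$ of the regular cubes. From now on, $i$ ranges over the regular cubes only.

*Step 2: inserting the pattern.* Take $g_0\in\mathrm{LSE}_T$ with $\|g_0-f\|\le(s_0+\eta)T$. Since $f$ is Lipschitz, $g_0(x/(1+\eta T))$ is within $s_1T$ of $f$ on $(1+\eta T)\mathcal K$, where $s_1=s_0+C\eta<s$ and $C\ge1$. Rescaling gives a finite exponential sum $G$ at temperature $1$ with

$$|\log G-F|\le s_1\quad\text{on }(1+\eta h)\mathcal K_h.$$

Normalize $U$ so that $|\log U|\le s_0$, and put $G_i(y)=e^{q_i(y)}U(H_i^{1/2}y)$. This is an exponential sum, and $|\log G_i-F|\le s_1$ on $3Q_i$. Define

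$$G_0=G-\sum_iG^{\chi_i},\qquad\widehat G=G_0+\sum_iG_i^{\chi_i}.$$

The slope sets of the cubes are disjoint. So $G_0$ has nonnegative coefficients, and relative to $q_i$ it has no centre in $Q_i^{(2)}$.

Apply Lemma 2(a) and (b) to $G$ and to each $G_i$. Since $\sum_ie^{-\operatorname{dist}(y,Q_i)}\le C$, we obtain

$$\Big|\widehat G-\Big(1-\sum_i\chi_i\Big)G-\sum_i\chi_iG_i\Big|\le C\omega e^F\quad\text{on }\mathcal K_h.$$

At each point, the expression subtracted from $\widehat G$ is a convex combination of numbers in $[e^{F-s_1},e^{F+s_1}]$. Hence

$$e^{-s_1}-C\omega\le\widehat Ge^{-F}\le e^{s_1}+C\omega\quad\text{on }\mathcal K_h.\tag{9}$$

*Step 3: pruning.* On the cells of Step 1 we have $G_0\le G\le e^se^F$. Lemma 5 gives a sum $G_0'$ with at most $(2n+1)m$ terms such that $|G_0'-G_0|\le C\eta e^F$ on $\mathcal K_h\setminus\bigcup_iQ_i^{(3)}$.

In particular, $G_0$ and $G_0'$ are at most $Ce^F$ on $\partial Q_i^{(2)}$. Neither has a centre in $Q_i^{(2)}$. By Lemma 3, both are at most $C\omega e^F$ on $Q_i^{(3)}$.

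Thus $\widetilde G=G_0'+\sum_iG_i^{\chi_i}$ satisfies (9) with $C(\eta+\omega)$ in place of $C\omega$. For small $\eta$ and large $L$, this gives $|\log\widetilde G-F|\le s$. Therefore $g(x)=T\log\widetilde G(x/\sqrt T)$ is within $sT$ of $f$.

It remains to count terms. The centres of $G_i$ form a periodic set of density $d(U)\sqrt{\det H_i}$. For large $L$, uniformly over $\Lambda$-regular $q_i$, at most $(1+\delta)d(U)L^n\sqrt{\det H_i}$ of them lie in $Q_i$. So $g$ has at most

$$(1+\delta)d(U)(A(f)+\delta)h^{-n/2}+(2n+1)m$$

terms. By (8) and the order in which the parameters were chosen, this proves (a).

*Step 4: zero temperature.* Let $Z$ be a periodic set whose balls of radius $2$ cover $\mathbb R^n$, with at most $\gamma_n(\infty)^{n/2}+\delta$ points per unit volume. Take an affine function supporting $F$ at the centre of each cell of Step 1, and one at each point of the sets $Q_i\cap H_i^{-1/2}Z$.

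Let $z\in Q_i$ and $p\in\partial F(z)$. For $|u|\le1$,

$$\langle p-\nabla q_i(z),u\rangle\le\tfrac12\Lambda|u|^2+2\xi,$$

so $|p-\nabla q_i(z)|\le2\sqrt{\Lambda\xi}$. For large $L$, each $y\in Q_i^{(3)}$ satisfies $|y-z|_{H_i}\le2$ for one of the chosen points $z$. At $y$, the corresponding affine function is below $F$ by at most $2+2\xi+4\Lambda\sqrt\xi$. On the cells, the gap is at most $1$.

The maximum of all these affine functions, plus $1$, is therefore within $1+\zeta$ of $F$ on $\mathcal K_h$. Counting terms as in Step 3 and rescaling proves (b). ∎

**Theorem 1 (Asymptotic error for convex functions).** *Let $f$ be a Lipschitz convex function on a convex body $\mathcal K\subset\mathbb R^n$. Then*

$$\liminf_{K\to\infty}K^{2/n}E_K(f)=\gamma_n(\underline\sigma(f))\,A(f)^{2/n},\tag{10}$$

$$\limsup_{K\to\infty}K^{2/n}E_K(f)\le\gamma_n(\overline\sigma(f))\,A(f)^{2/n},\tag{11}$$

$$\lim_{K\to\infty}K^{2/n}E_K^0(f)=\gamma_n(\infty)\,A(f)^{2/n}.\tag{12}$$

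*In particular, the lower limit in (10) is a limit whenever $\underline\sigma(f)=\overline\sigma(f)$.*

*Proof.* *Upper bounds.* Proposition 4(b) gives the upper bound in (12). Since $E_K\le E_K^0$, it also gives the upper bounds in (10) and (11) when the relevant threshold is infinite.

Suppose that $\overline\sigma(f)<\infty$. Take a pattern $U$ and numbers $s>s_0>\max\{\overline\sigma(f),r(U)\}$. For large $K$, apply Proposition 4(a) with $T=((d(U)A(f)+\zeta)/K)^{2/n}$. This gives

$$K^{2/n}E_K(f)\le s\,(d(U)A(f)+\zeta)^{2/n}.$$

Taking the infimum over $\zeta$, $s$ and $U$ proves (11). The upper bound in (10) follows in the same way. Use a sequence $T_j\to0$ realizing $\underline\sigma(f)$, and put $K_j=\lfloor(d(U)A(f)+\zeta)T_j^{-n/2}\rfloor$.

*Lower bounds.* For (10) we may assume that $\underline\sigma(f)>0$. Put $\varepsilon_K=E_K(f)+2^{-K}$, which tends to $0$. Choose $g_K\in\mathrm{LSE}_{T_K}$ with at most $K$ terms and error at most $\varepsilon_K$.

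We first show that $T_K\to0$. Otherwise, along a subsequence,

$$T_K'=\frac{T_K}{\lceil T_K/\sqrt{\varepsilon_K}\rceil}\sim\sqrt{\varepsilon_K}.$$

Since $g_K\in\mathrm{LSE}_{T_K'}$, we would have $e_{T_K'}(f)/T_K'\to0$, contrary to $\underline\sigma(f)>0$.

It follows that $\liminf_K\varepsilon_K/T_K\ge\underline\sigma(f)$. So Proposition 3 applies for every $0<\sigma<\underline\sigma(f)$. The continuity of $\gamma_n$ completes the proof of (10).

Finally, a maximum of $K$ affine functions is a uniform limit of functions (1) with $K$ terms as $T\to0$. Proposition 3 therefore applies to max-affine approximation for every finite $\sigma$. Letting $\sigma\to\infty$ gives the lower bound in (12). ∎

*Remark 1.* Lipschitz convex functions are dense among the continuous convex functions on $\mathcal K$. A domain without interior can be treated in its affine hull. Theorem 1 therefore implies [1, Theorem 2].

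### B. Corners and explicit constants

We next relate the thresholds to the corners of $f$.

**Proposition 5.**

*(a) If $\underline\sigma(f)<\infty$, then $\partial f(x)$ is a polytope with at most $e^{2\underline\sigma(f)}$ vertices for every $x\in\operatorname{int}\mathcal K$.*

*(b) If $n=1$, then $\overline\sigma(f)\le\frac12\log2$.*

*(c) Let $f=\max_{i\le m}f_i$ on $\mathcal K$, where each $f_i$ is $C^2$ with positive definite Hessian near $\mathcal K$. If at most $N$ of the $f_i$ attain the maximum at any one point of $\mathcal K$, then $\overline\sigma(f)\le\frac12\log N$.*

*Proof.* (a) Let $s>\underline\sigma(f)$. Along a sequence $T\to0$, choose $g_T\in\mathrm{LSE}_T$ with error at most $sT$. There are finite positive measures $\mu_T$ such that

$$e^{(g_T(x+Tu)-f(x))/T}=\int e^{\langle\alpha,u\rangle}d\mu_T(\alpha).$$

The quotient $(f(x+Tu)-f(x))/T$ tends to the support function $h_P(u)$ of $P=\partial f(x)$. So the integrals stay bounded for every $u$. Consequently the measures are tight, and each exponential is uniformly integrable. A weak limit point $\mu$ satisfies

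$$e^{h_P(u)-s}\le\int e^{\langle\alpha,u\rangle}d\mu(\alpha)\le e^{h_P(u)+s}\qquad(u\in\mathbb R^n).$$

The upper bound shows that $\mu$ is supported in $P$ and has mass at most $e^s$. If $v$ exposes a point $p\in P$, then taking $u=tv$ with $t\to\infty$ gives $\mu(\{p\})\ge e^{-s}$. Thus $P$ has at most $e^{2s}$ exposed points. By Straszewicz's theorem [19, Theorem 18.6], $P$ is their convex hull. Now let $s\downarrow\underline\sigma(f)$.

(b) We show that $e_T(f)\le\frac T2\log2$ for every $T$. By uniform approximation, we may assume that $f$ equals affine functions $\ell_1,\dots,\ell_m$ on consecutive closed intervals $I_1,\dots,I_m$. The function $\phi_k=e^{(\ell_k-f)/T}$ equals $1$ on $I_k$ and is nonincreasing as one moves away from $I_k$.

By Brouwer's theorem, some $c\in[0,1]^m$ satisfies

$$c_k=\max_{x\in I_k}\Big(1-\sum_{j\ne k}c_j\phi_j(x)\Big)_+\qquad(1\le k\le m).$$

Then $V=\sum_kc_k\phi_k\ge1$ on $\mathcal K$. Whenever $c_k>0$, there is a point $x_k\in I_k$ with $V(x_k)=1$.

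Fix $x\in\mathcal K$. The nonzero terms with $x_k\le x$ sum at $x$ to no more than their sum at the largest such $x_k$. That sum is at most $1$. The same argument applies to the terms with $x_k>x$. So $1\le V\le2$, and $f+T\log V-\frac T2\log2$ is the required member of $\mathrm{LSE}_T$.

(c) Let $\mathcal K'$ be a small compact convex neighbourhood of $\mathcal K$, and let $\ell_{i,z}$ be the tangent plane of $f_i$ at $z\in\mathcal K'$. The gap $f_i(x)-\ell_{i,z}(x)$ is bounded below by a positive multiple of $|x-z|^2$. It also equals $\frac12|x-z|^2_{D^2f_i(x)}+o(|x-z|^2)$, uniformly. The substitution $z=x+\sqrt T\,u$ gives

$$(2\pi T)^{-n/2}\int_{\mathcal K'}e^{\ell_{i,z}(x)/T}\sqrt{\det D^2f_i(z)}\,dz=(1+o(1))\,e^{f_i(x)/T},$$

uniformly for $x\in\mathcal K$. Sufficiently fine Riemann sums have the same property. Adding them over $i$ gives a finite exponential sum $G_T$.

If $m>N$, compactness shows that the $(N+1)$st largest of the $f_i$ stays a fixed distance below $f$. In all cases, therefore,

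$$1-o(1)\le G_Te^{-f/T}\le N+o(1).$$

The function $T\log G_T-\frac T2\log N$ proves the claim. ∎

**Corollary 1 (Optimal universal constants).** *Put*

$$\gamma_1^*=\frac{\log2}{4\pi}\,\frac{J(1/4)}{J(\sqrt{15}/4)}=0.03143\ldots,\qquad\gamma_n^*=\frac14\Big(\frac{\vartheta_n}{\kappa_n}\Big)^{2/n}\quad(n\ge2).$$

*In particular, $\gamma_2^*=1/(6\sqrt3)$. Every Lipschitz convex function on $\mathcal K$ satisfies*

$$\limsup_{K\to\infty}K^{2/n}E_K(f)\le\gamma_n^*A(f)^{2/n}.$$

*The limit exists, and equality holds, in each of the following cases:*

*(a) $n=1$ and $f$ is not differentiable at some interior point;*

*(b) $n\ge2$ and $\partial f(x)$ is not a polytope at some interior point $x$.*

*Proof.* For $n=1$, Proposition 5(b) gives $\overline\sigma(f)\le\frac12\log2$. In case (a), Proposition 5(a) gives $\underline\sigma(f)\ge\frac12\log2$. In case (b) it gives $\underline\sigma(f)=\infty$. Apply Theorem 1 together with Propositions 1 and 2. ∎

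The function $\frac12|x|^2+|x-x_0|$, with $x_0\in\operatorname{int}\mathcal K$, shows that the constant cannot be lowered on any domain.

**Corollary 2 (Piecewise smooth functions).** *Let $f$ and $N\ge2$ be as in Proposition 5(c). Suppose that $\partial f(x)$ has $N$ vertices at some interior point. Then*

$$\lim_{K\to\infty}K^{2/n}E_K(f)=\gamma_n(\tfrac12\log N)\,A(f)^{2/n},$$

*and*

$$\lim_{K\to\infty}\frac{E_K^0(f)}{E_K(f)}=\frac{\gamma_n(\infty)}{\gamma_n(\frac12\log N)}.$$

*For fixed $N$, the last ratio is asymptotic to $n/(2e\log N)$ as $n\to\infty$.*

*Proof.* By Proposition 5, both thresholds equal $\frac12\log N$. Also $A(f)>0$, by strong convexity. Theorem 1 gives the two limits. By (4), $\gamma_n(\sigma)\to\sigma/(2\pi)$ as $n\to\infty$. Stirling's formula and $\vartheta_n^{1/n}\to1$ give $\gamma_n(\infty)\sim n/(8\pi e)$. ∎

### C. Approximation of log-log-convex functions via $\mathrm{GPOS}_T$

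The class $\mathrm{GPOS}_T$ of [1] consists of the generalized posynomials $\psi(z)=(\sum_kc_kz^{\alpha_k/T})^T$ on $\mathbb R^n_{>0}$, with $c_k>0$.

**Corollary 3.** *Let $\varphi$ be a positive function on the entrywise exponential of $\mathcal K$, and suppose that $f=\log\circ\,\varphi\circ\exp$ is convex and Lipschitz. Let $\widetilde E_K$ be the infimum of*

$$\sup\frac{|\varphi-\psi|}{\min(\varphi,\psi)}$$

*over all $T>0$ and all $\psi\in\mathrm{GPOS}_T$ with at most $K$ terms. Then (10), (11) and Corollaries 1 and 2 hold with $\widetilde E_K$ in place of $E_K(f)$.*

*Proof.* The map $\psi\mapsto g=\log\circ\,\psi\circ\exp$ is a bijection onto $\mathrm{LSE}_T$ that preserves the number of terms. Under this map, the relative error equals $e^{|f-g|}-1$. Hence $\widetilde E_K=e^{E_K(f)}-1=(1+o(1))E_K(f)$. ∎

## IV. Consequences for feedforward neural networks

The function (1) is computed by a network with $K$ exponential hidden neurons and one logarithmic output neuron. The lower bounds above therefore apply to every training method and to weights of any size. They also constrain the temperature, which in [1] is chosen by cross-validation.

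**Proposition 6.** *Let $n=1$ and $A(f)>0$, and suppose that $f$ has an interior corner. If networks with $K$ neurons and temperature $T_K$ have errors $\varepsilon_K\sim E_K(f)$, then*

$$T_K\sim\frac{2\varepsilon_K}{\log2}\sim\frac{2\gamma_1^*}{\log2}\,\frac{A(f)^2}{K^2}.$$

*Proof.* The argument in the proof of Theorem 1 gives $\liminf_K\varepsilon_K/T_K\ge\frac12\log2$. Suppose that $\varepsilon_K/T_K\ge\sigma>\frac12\log2$ along a subsequence. By Proposition 3, along that subsequence $\liminf K^2\varepsilon_K\ge\gamma_1(\sigma)A(f)^2$. Since $\gamma_1$ is strictly increasing, this contradicts Corollary 1. ∎

*Example 1.* For $f(x)=\frac12x^2+|x|$ on $[-1,1]$ we have $A(f)=2$. Hence $K^2E_K(f)\to0.1257\ldots$, whereas $K^2E_K^0(f)\to\frac14$.

*Example 2.* On the unit ball of $\mathbb R^n$, with $n\ge2$, compare $\frac12|x|^2+|x_1|$ with $\frac12|x|^2+|x|$. The first function is nonsmooth along a whole hyperplane. Yet by Corollary 2, temperature reduces its asymptotic error by a factor of about $n/(2e\log2)$ in high dimension. The second is nonsmooth at only one point, where its subdifferential is a ball. For it, Corollary 1 gives $E_K\sim E_K^0$, so temperature brings no gain to first order.

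## V. Conclusions

At the scale $K^{-2/n}$, the error of a log-sum-exp network is governed by a curvature integral and by a threshold for the ratio of error to temperature. This yields the optimal universal constant in every dimension, and exact limits for broad classes of nonsmooth targets.

The results are asymptotic for a fixed Lipschitz function, and we claim no uniform rate of convergence to the limit. When the two thresholds differ, the lower limit is determined exactly, but the upper limit is only bounded. For $n\ge2$ and $0<\sigma<\infty$, we have the variational formula (3) and the bounds (4) for $\gamma_n(\sigma)$, but no closed form.
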